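\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{section}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ece}[1]{\ell_{#1}\textnormal{-ECE}}

\title{T-Cal revisited: A short proof of optimality\\ for the debiased calibration test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
T-Cal, due to Lee, Huang, Hassani, and Dobriban, tests the calibration of a $K$-class probability predictor by thresholding a binned and debiased estimate of its calibration error. Their main theorem states that, from $n$ observations, the test detects $s$-H\"older mis-calibration at the optimal rate $n^{-2s/(4s+K-1)}$. We give a short, self-contained proof. It rests on two inequalities: the variance of the statistic is controlled by its own mean, and binning retains half the norm of a smooth function up to a small additive error. The argument needs no exact binomial variances, nested partitions, or large-sample limits.

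We prove the power guarantee exactly as stated, for all $s$, $K$, $n$, and all admissible distributions of the predictions. We prove the level guarantee as stated when $s\geq (K-1)/4$, and for every $s$ when the density of the predictions is at most $K^2$. Outside these cases the stated level guarantee is false in general. We give a counterexample, and show that multiplying the critical value by an explicit constant restores the level at the same detection rate.
\end{abstract}

\tableofcontents
\medskip

\section{Introduction}

Decisions based on a classifier often take its predicted probabilities at face value. This is justified when the probabilities agree with the frequencies of the outcomes, a property that accurate models such as deep networks can lack \citep{guo2017calibration}. It is therefore useful to know how small a discrepancy can be detected from a validation set, and by which procedure.

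Concretely, let $Z=f(X)$ be the vector of probabilities that a predictor $f$ assigns to $K$ classes, and let $Y$ be the one-hot label. The predictor is \emph{calibrated} if
$$\E[Y\mid Z]=Z.$$
\citet{lee2023} introduced \emph{T-Cal}, which sorts the predictions into bins and sums the inner products of distinct residuals $Y-Z$ within each bin. Their main theorem bounds the two error probabilities of this test when the function $\E[Y-Z\mid Z=z]$ is H\"older smooth. Together with their lower bound, it shows that the test is minimax optimal.

A proof has to overcome two obstacles. First, the statistic is normalized by bin counts, which are random and dependent. The original proof handles this through separate calculations under the null and the alternative, using exact moments of truncated binomial variables. Second, bins of width $1/m$ approximate a smooth function only to order $1/m$, whereas the theorem needs an error term of order $m^{-s}$, also for $s>1$. The original proof handles this with a second, coarser partition nested with the first, a piecewise polynomial approximation, and an argument by contradiction along a sequence of polynomials.

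We replace each of these steps by a brief direct argument. Our contributions are as follows.

\begin{itemize}
\item We give a short proof of the main theorem of \citet{lee2023} (Theorem \ref{thm:main}). The whole proof is in Appendices \ref{app:main}--\ref{app:approx}. Beyond elementary calculus and probability, it uses only the Efron--Stein inequality.

\item We identify a necessary correction. When $s<(K-1)/4$ and the predictions are far from uniformly distributed, the stated critical value can be too small (Proposition \ref{prop:fail}). Theorem \ref{thm:main} gives a constant factor that repairs it, and Remark \ref{rem:data} gives a repair that needs no knowledge of the density.

\item The adaptive rate follows in a few more lines (Theorem \ref{thm:adapt}). To make the claim of optimality self-contained, we also include a condensed version of the standard lower bound argument (Theorem \ref{thm:lower}).

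\item The simplification comes from two steps.
\begin{enumerate}
\item We condition only on the bin that contains each observation. The conditional variance of the statistic, and the variance of its conditional mean, are then both bounded in terms of the mean itself. One inequality covers the null and the alternative, sparse and dense bins, and non-uniform predictions.
\item We view the mis-calibration curve through a shrunken copy of the simplex attached to each point. By convexity this window never leaves the simplex, and averaging over its position is a change of variables. The shape of the bins plays no role.
\end{enumerate}
\end{itemize}

\subsection{Related Works}

We describe the closest results and the sources of the ideas that we use.

\paragraph{Testing Calibration.}
Tests of calibration go back at least to \citet{cox1958}. \citet{kumar2019} analyze a debiased estimator for predictors with finitely many values. The statistic, the test, and the rates studied here are those of \citet{lee2023}. \citet{sun2024} use Poissonization to derive limit laws and confidence intervals for a closely related statistic. \citet{kipnis2026} discusses sharp asymptotic constants for binned calibration tests through uniformity testing.

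\paragraph{Statistics Weighted by Bin Counts.}
Bounding the variance of a binned statistic by its mean plus a null term is an idea that we take from conditional independence testing. \citet[Proposition 3.2]{canonne2018} prove such a bound under Poisson sampling, using the law of total variance. \citet{kim2023} extend their analysis to a fixed sample size, using negative association together with the Efron--Stein inequality for a single binomial count. Our Lemma \ref{lem:moments} is an analogue for T-Cal. We combine the decomposition of \citet{hoeffding1948} with one application of the Efron--Stein inequality to the entire conditional mean, as is usual for self-bounding functions \citep[Chapter 3]{boucheron2013}.

\paragraph{Binning Smooth Functions.}
The fact that bin averages retain a fixed fraction of the norm of a smooth function goes back to \citet{ingster1987}. \citet[Lemma 3]{arias2018} prove it on the cube by polynomial approximation on blocks of bins, and \citet{lee2023} adapt that argument to the simplex. \citet[Lemma S.6]{kim2026} uses blocks to prove an $L^1$ version on the cube with the constant $1/2$. Sampling inequalities in approximation theory are of a similar nature \citep{narcowich2005,wendland2005}. Our Lemma \ref{lem:approx} borrows from this literature the idea of comparing with a polynomial on a region somewhat larger than a bin. It replaces the blocks by a moving window.

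\subsection{Notations}
We put $d:=K-1$. We write $\|\cdot\|$ for the Euclidean norm, and $\|g\|_\mu:=(\int\|g\|^2d\mu)^{1/2}$ for a vector-valued function $g$ and a measure $\mu$. The indicator of an event $A$ is $I(A)$. The symbols $\wedge$ and $\vee$ stand for the minimum and the maximum, and $a_+:=a\vee0$.

\section{Definitions and Setup}

Fix $K\geq2$. Let $\Delta\subseteq\R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$ and uniform probability measure $\nu$. When we take derivatives, distances, or volumes in the domain $\Delta$, we drop the last coordinate and regard $\Delta$ as a convex body in $\R^d$. The data are $n$ independent copies $(Z_a,Y_a)$ of a pair $(Z,Y)\in\Delta\times\{e_1,\dots,e_K\}$ with law $P$, whose marginal $P_Z$ has a density with respect to $\nu$. The residuals $U_a:=Y_a-Z_a\in\R^K$ satisfy $\|U_a\|^2\leq2$.

\paragraph{Expected Calibration Error.}
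The \emph{mis-calibration curve} is $h(z):=\E[Y-Z\mid Z=z]$. For $p\geq1$, the expected calibration error is $\ece{p}:=(\E\sum_{k=1}^K|h_k(Z)|^p)^{1/p}$. Thus $\ece{2}=\|h\|_{P_Z}\leq\sqrt2$, and Jensen's inequality gives
\begin{equation}\label{eq:p}
\ece{p}\leq K^{1/p-1/2}\,\|h\|_{P_Z}\qquad\text{for }p\leq2.
\end{equation}

\paragraph{H\"older Continuity.}
Let $s,L>0$ and $r:=\lceil s\rceil-1$. A function $g:\Delta\to\R$ is $(s,L)$-H\"older if each of its partial derivatives $\partial^\gamma g$ of order $r$ satisfies
\begin{equation}\label{eq:holder}
|\partial^\gamma g(x)-\partial^\gamma g(y)|\leq L\|x-y\|^{s-r}\qquad\text{for all }x,y\in\Delta.
\end{equation}

\paragraph{Goal.}
Let $\cP_0$ consist of the laws with $h(Z)=0$ almost surely. Let $\cP_1(\ep,p,s)$ consist of those for which every coordinate of $h$ is $(s,L)$-H\"older and $\ece{p}\geq\ep$. We seek a test that rejects with probability at most $\alpha$ on $\cP_0$, and at least $1-\beta$ on $\cP_1(\ep,p,s)$, for the smallest possible $\ep$.

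\section{The Debiased Calibration Test}

We recall the test and state its guarantees. We then treat unknown smoothness, and explain why the critical value needs a correction in one regime.

\subsection{Debiased Plug-in Estimator}

For an integer $m\geq1$, partition $\Delta$ into $M:=m^d$ bins $B_1,\dots,B_M$ such that
$$\nu(B_i)=1/M,\qquad \operatorname{diam}(B_i)\leq\delta:=\sqrt d/m.$$
The bins of \citet{lee2023} qualify, since they have equal volumes and each lies in a cube of side $1/m$. Let $\cI_i:=\{a:Z_a\in B_i\}$ and $N_i:=|\cI_i|$. After expanding the square in its original definition, the debiased plug-in estimator reads
$$T^{\mathrm d}_{m,n}=\frac1n\sum_{i:\,N_i\geq1}\frac1{N_i}\sum_{a\neq b\in\cI_i}U_a^\top U_b.$$
T-Cal at nominal level $\alpha$ is the test\footnote{For $K=2$, one may use scalar labels in place of one-hot labels. This halves the statistic, and so amounts to using $\xi_{m,n}(\alpha/4)$.}
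\begin{equation}\label{eq:test}
\xi_{m,n}(\alpha):=I\left(T^{\mathrm d}_{m,n}\geq\sqrt{\frac{2K^2}{\alpha}}\left(m^{d/2}n^{-1}\wedge m^{-d/2}\right)\right).
\end{equation}
We work under the same condition as \citet{lee2023}.

\begin{assumption}[Bounded marginal density]\label{ass}
The density $dP_Z/d\nu$ lies almost everywhere in $[\nu_l,\nu_u]$, where $0<\nu_l\leq1\leq\nu_u<\infty$.
\end{assumption}

Throughout, we write $\kappa:=1\vee(\nu_u/K^2)$.

\begin{theorem}[Level and power of T-Cal]\label{thm:main}
Let $1\leq p\leq2$, $\alpha,\beta\in(0,1)$, and $m_*=\lfloor n^{2/(4s+d)}\rfloor$. Under Assumption \ref{ass}, the following hold for every $n\geq1$.
\begin{enumerate}
\item {\bf False detection rate.} Let $P\in\cP_0$. If $s\geq d/4$ or $\nu_u\leq K^2$, then $P(\xi_{m_*,n}(\alpha)=1)\leq\alpha$. In all cases, this probability is at most $\kappa\alpha$.
\item {\bf True detection rate.} There is $c>0$, depending only on $(s,L,K,\nu_l,\nu_u,\alpha,\beta)$, such that $P(\xi_{m_*,n}(\alpha)=1)\geq1-\beta$ whenever $P\in\cP_1(\ep,p,s)$ and
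$$\ep\geq c\,n^{-2s/(4s+d)}.$$
\end{enumerate}
In particular, $\xi_{m_*,n}(\alpha/\kappa)$ always has level $\alpha$ and the detection rate of part 2.
\end{theorem}

The proof is in Appendix \ref{app:main}. In outline, Lemma \ref{lem:moments} shows that the statistic concentrates as soon as its mean is a large multiple of the critical value. Lemma \ref{lem:approx} shows that enough of the calibration error survives binning for the mean to be this large. Since \eqref{eq:p} also holds for $0<p<1$, part 2 extends to that range if $c$ is multiplied by $K^{1/p-1}$.

\begin{remark}[A critical value that does not involve $\nu_u$]\label{rem:data}
Define the observable quantity
\begin{equation}\label{eq:R}
R:=\sum_{i:\,N_i\geq1}\frac{N_i-1}{N_i}.
\end{equation}
The test that rejects when $nT^{\mathrm d}_{m_*,n}>\sqrt{8R/\alpha}$ has level $\alpha$ on all of $\cP_0$, even without Assumption \ref{ass}. Under that assumption, it also satisfies part 2 of Theorem \ref{thm:main}. This is proved in Appendix \ref{app:data}.
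\end{remark}

\subsection{An Adaptive Test}

For unknown $s$, \citet{lee2023} follow \citet{ingster2000} and combine tests over dyadic scales. For $n\geq2$, let $\tilde n:=n/\sqrt{\log n}$, $J:=\lceil(2/d)\log_2\tilde n\rceil$, and
$$\xi^{\mathrm{ad}}_n:=\max_{1\leq j\leq J}\xi_{2^j,n}(\alpha/J).$$
Our proof of Theorem \ref{thm:main} applies to every $m$ and tracks the dependence on $\alpha$, so it also yields their adaptive rate.

\begin{theorem}[Level and power of adaptive T-Cal]\label{thm:adapt}
Let $1\leq p\leq2$, $\alpha,\beta\in(0,1)$, and $n\geq2$. Under Assumption \ref{ass}, the following hold.
\begin{enumerate}
\item {\bf False detection rate.} If $P\in\cP_0$, then $P(\xi^{\mathrm{ad}}_n=1)\leq\kappa\alpha$.
\item {\bf True detection rate.} There is $c_{\mathrm{ad}}>0$, depending only on $(s,L,K,\nu_l,\nu_u,\alpha,\beta)$, such that $P(\xi^{\mathrm{ad}}_n=1)\geq1-\beta$ whenever $P\in\cP_1(\ep,p,s)$ and $\ep\geq c_{\mathrm{ad}}\tilde n^{-2s/(4s+d)}$.
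\end{enumerate}
\end{theorem}

Appendix \ref{app:adapt} contains the deduction.

\subsection{Necessity of a Density-dependent Critical Value}

\citet{lee2023} state part 1 of Theorem \ref{thm:main} with the bound $\alpha$ for all $s$ and $\nu_u$. When $s<d/4$, however, there are many more bins than observations. The null variance is then governed by the number of pairs of observations that share a bin. This number grows as $P_Z$ concentrates, while the critical value in \eqref{eq:test} stays the same.

\begin{proposition}[Failure of the uncorrected critical value]\label{prop:fail}
Let $s<d/4$ and $\alpha<1/2$. There is $P\in\cP_0$, satisfying Assumption \ref{ass} with $\nu_l=1/2$ and some finite $\nu_u$, such that
$$\liminf_{n\to\infty}P(\xi_{m_*,n}(\alpha)=1)>\alpha.$$
\end{proposition}

The proof, in Appendix \ref{app:fail}, is not needed for any other result.

\begin{remark}[Comparison with the original proof]
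The discrepancy arises where the original proof passes to a uniform $P_Z$. That step changes the calibration error by only a constant factor, but it also changes the law of the statistic. Separately, when $M\geq n$, the original variance bound under the alternative contains a term $\ep^4$, while the lower bound on the mean is of order $\ep^2n/M$. Chebyshev's inequality then does not give the stated power. Theorem \ref{thm:main} shows that the power statement is nevertheless true in full.
\end{remark}

\section{Lower Bound for Detecting Mis-calibration}

The rate in Theorem \ref{thm:main} cannot be improved, even when $P_Z$ is known to be uniform.

\begin{theorem}[Lower bound; \citealp{lee2023}]\label{thm:lower}
Let $p>0$, $\alpha\in(0,1)$, and $\beta\in(0,1-\alpha)$. Let $P_0$ be the calibrated law with $P_Z=\nu$. There is $c_{\mathrm{lower}}>0$, depending only on $(p,s,L,K,\alpha,\beta)$, with the following property. For every $n$ and every test $\xi$ with $P_0(\xi=1)\leq\alpha$, some $P\in\cP_1(c_{\mathrm{lower}}n^{-2s/(4s+d)},p,s)$ with $P_Z=\nu$ has $P(\xi=1)<1-\beta$.
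\end{theorem}

Appendix \ref{app:lower} gives the proof. It uses the method of \citet{ingster1987} and the alternatives of \citet{lee2023}; we have only condensed the calculation.

\section{Conclusion}

The optimality of T-Cal follows from a variance bound in terms of the mean and a norm bound for bin averages, each with a short direct proof. The argument is non-asymptotic and treats non-uniform predictions directly. It also shows that the density of the predictions must enter the critical value when the bins are sparsely occupied. A natural next question is whether an exponential version of Lemma \ref{lem:moments} can reduce the cost of adaptation to a power of $\log\log n$.

\section{Appendix}

\paragraph{Notations.}
For given $m$ and $n$, put
$$W:=nT^{\mathrm d}_{m,n},\qquad \sigma:=\sqrt M\wedge\frac n{\sqrt M}.$$
Thus $\xi_{m,n}(\alpha)$ rejects exactly when $W\geq\sqrt2K\sigma/\sqrt\alpha$. Let $\pi_i:=P_Z(B_i)$, which lies in $[\nu_l/M,\nu_u/M]$ under Assumption \ref{ass}. Let $\theta_i:=\E[h(Z)\mid Z\in B_i]$, and let $\bar h$ be the function equal to $\theta_i$ on $B_i$. Finally, let $\cG$ be the $\sigma$-field generated by the index sets $\cI_1,\dots,\cI_M$.

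\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two lemmas, proved in the next two subsections. Both are stated under Assumption \ref{ass} and hold for every $m\geq1$.

\begin{lemma}[The mean controls the variance]\label{lem:moments}
We have
\begin{equation}\label{eq:var}
\V W\leq12\,\E W+\left(8M\wedge\frac{2\nu_un^2}{M}\right)\leq12\,\E W+2K^2\kappa\sigma^2.
\end{equation}
If $P\in\cP_0$, then $\E W=0$. For any $P$ and $n\geq2$,
\begin{equation}\label{eq:mean}
\E W\geq\frac{\nu_l}{8}\,\frac{n\sigma}{\sqrt M}\,\|\bar h\|_{P_Z}^2.
\end{equation}
\end{lemma}

\begin{lemma}[Binning retains half the norm]\label{lem:approx}
There is $C_1$, depending only on $(s,L,K,\nu_l,\nu_u)$, such that if every coordinate of $h$ is $(s,L)$-H\"older, then
$$\|h\|_{P_Z}\leq2\|\bar h\|_{P_Z}+C_1m^{-s}.$$
\end{lemma}

\paragraph{Overview of the proof.}
We apply Chebyshev's inequality under each hypothesis for an arbitrary $m$, and then set $m=m_*$.

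\begin{proof}
Let $P\in\cP_0$. By Lemma \ref{lem:moments} and Chebyshev's inequality,
\begin{equation}\label{eq:level}
P(\xi_{m,n}(\alpha)=1)\leq\frac{\alpha\V W}{2K^2\sigma^2}\leq\kappa\alpha.
\end{equation}
If $s\geq d/4$ and $m=m_*$, then $M\leq n$. In this case $\V W\leq8M\leq2K^2\sigma^2$, so the factor $\kappa$ can be dropped. This proves part 1.

For part 2, let $h$ have $(s,L)$-H\"older coordinates. We claim that, for some $C_2$ depending only on $(s,L,K,\nu_l,\nu_u,\beta)$,
\begin{equation}\label{eq:power}
\|h\|_{P_Z}\geq C_2\left(m^{-s}+\Big(\frac{M}{\alpha n^2}\Big)^{1/4}\right)
\quad\Longrightarrow\quad P(\xi_{m,n}(\alpha)=0)\leq\beta.
\end{equation}
Take $C_2\geq2\vee2C_1$ and assume the condition on the left. Since $\|h\|_{P_Z}\leq\sqrt2$, it forces $M\leq n^2/4$, so that $n\geq2$ and $\sigma\geq1$. Lemma \ref{lem:approx} gives $\|\bar h\|_{P_Z}\geq\|h\|_{P_Z}/4$, and then \eqref{eq:mean} gives
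$$\E W\geq A\sigma/\sqrt\alpha,\qquad\text{where }A:=\nu_lC_2^2/128.$$
If $A\geq2\sqrt2K$, the critical value for $W$ is at most $\E W/2$. Hence, by \eqref{eq:var},
$$P(\xi_{m,n}(\alpha)=0)\leq\frac{4\V W}{(\E W)^2}\leq\frac{48}{A}+\frac{8K^2\kappa}{A^2}.$$
This is at most $\beta$ when $C_2$ is large enough, which proves \eqref{eq:power}.

For $m=m_*$, the expression in the large parentheses in \eqref{eq:power} is at most $(2^s+\alpha^{-1/4})n^{-2s/(4s+d)}$. By \eqref{eq:p}, part 2 holds with $c=\sqrt K\,C_2(2^s+\alpha^{-1/4})$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:moments}}\label{app:moments}

We use the Efron--Stein inequality in the following form \citep[Theorem 3.1]{boucheron2013}. If $S$ is a bounded function of $n$ independent observations, and each $S_a$ is a bounded function of all of them except the $a$-th, then $\V S\leq\sum_a\E(S-S_a)^2$.

\begin{proof}
For $a\in\cI_i$, put $V_a:=U_a-\theta_i$. Given $\cG$, the $V_a$ are independent and centered, with $\E[\|V_a\|^2\mid\cG]\leq2$. Substituting $U_a=\theta_i+V_a$ gives
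$$W=S+\sum_{i:\,N_i\geq1}\frac2{N_i}\bigg((N_i-1)\sum_{a\in\cI_i}\theta_i^\top V_a+\sum_{a<b\in\cI_i}V_a^\top V_b\bigg),
\qquad S:=\sum_i(N_i-1)_+\|\theta_i\|^2.$$
Given $\cG$, the terms $\theta_i^\top V_a$ and $V_a^\top V_b$ are centered, with second moments at most $2\|\theta_i\|^2$ and $4$, respectively. They are also uncorrelated, because the product of two different terms is linear in some $V_a$. With $R$ from \eqref{eq:R}, we obtain
\begin{equation}\label{eq:cond}
\E[W\mid\cG]=S,\qquad\V(W\mid\cG)\leq8S+8R.
\end{equation}
In particular $\E W=\E S$, which vanishes on $\cP_0$.

Let $S_a$ be the value of $S$ after the $a$-th observation is deleted. For $a\in\cI_i$, we have $S-S_a=\|\theta_i\|^2I(N_i\geq2)$. Since $N_iI(N_i\geq2)\leq2(N_i-1)_+$ and $\|\theta_i\|^2\leq2$, it follows that $\sum_a(S-S_a)^2\leq4S$. Hence $\V S\leq4\E S$, and the law of total variance gives $\V W\leq12\E W+8\E R$. Moreover $R\leq M$ and $R\leq\frac14\sum_iN_i(N_i-1)$, so
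\begin{equation}\label{eq:ER}
8\E R\leq8M\wedge\Big(2n^2\sum_i\pi_i^2\Big)\leq8M\wedge\frac{2\nu_un^2}{M}\leq2K^2\kappa\sigma^2.
\end{equation}
This proves \eqref{eq:var}.

Finally, let $n\geq2$ and $\lambda:=1\wedge(n/M)=\sigma/\sqrt M$. Then $(n-1)\pi_i\geq\nu_l\lambda/2$. As $1-e^{-x}\geq x/2$ on $[0,1]$,
$$\E(N_i-1)_+\geq\frac12\E[N_iI(N_i\geq2)]=\frac{n\pi_i}2\left(1-(1-\pi_i)^{n-1}\right)\geq\frac{n\pi_i}{2}\cdot\frac{\nu_l\lambda}{4}.$$
Multiplying by $\|\theta_i\|^2$ and summing over $i$ proves \eqref{eq:mean}.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:approx}}\label{app:approx}

\begin{proof}
Here $C$ denotes constants that depend only on $(s,L,K)$. Let $q_x$ be the Taylor polynomial of $h$ at $x$, of order $r=\lceil s\rceil-1$. Taylor's theorem and \eqref{eq:holder}, applied to each coordinate, give
\begin{equation}\label{eq:taylor}
\|h(y)-q_x(y)\|\leq C\|y-x\|^s\qquad\text{for }x,y\in\Delta.
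\end{equation}
The polynomial maps $q:\R^d\to\R^K$ of degree at most $r$ form a finite-dimensional space. On this space $\|\cdot\|_\nu$ is a norm, so it dominates every seminorm up to a constant. Applying this to the Lipschitz constant of $q$ on the closed $1$-neighborhood of $\Delta$, we get
\begin{equation}\label{eq:poly}
\|q(x+v)-q(x)\|\leq C\|v\|\,\|q\|_\nu\qquad\text{for }x\in\Delta,\ \|v\|\leq1.
\end{equation}

Let $\delta\leq t\leq1/2$. Fix $x\in\Delta$, and shrink the simplex toward $x$ by setting
$$h_x(y):=h((1-t)x+ty),\qquad q(y):=q_x((1-t)x+ty).$$
By convexity $h_x$ is defined on all of $\Delta$, and \eqref{eq:taylor} gives $\|q\|_\nu\leq\|h_x\|_\nu+Ct^s$. Let $x'$ lie in the same bin as $x$, and put $v:=(x'-x)/t$. Then $\|v\|\leq\delta/t\leq1$, $q(x)=h(x)$, and $q(x+v)=q_x(x')$. By \eqref{eq:taylor} and \eqref{eq:poly},
$$\|h(x')-h(x)\|\leq C\delta^s+C\frac\delta t\|q\|_\nu\leq C\frac\delta t\|h_x\|_\nu+Ct^s.$$
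Since $\bar h(x)$ is an average of such values $h(x')$, the same bound holds for $\|\bar h(x)-h(x)\|$.

We now integrate over $x$. For fixed $y$, the map $x\mapsto(1-t)x+ty$ is injective, sends $\Delta$ into itself, and has Jacobian at least $2^{-d}$. Thus Fubini's theorem gives $\int\|h_x\|_\nu^2\,d\nu(x)\leq2^d\|h\|_\nu^2$. The norms $\|\cdot\|_\nu$ and $\|\cdot\|_{P_Z}$ are equivalent by Assumption \ref{ass}, so
$$\|\bar h-h\|_{P_Z}\leq C_0\frac\delta t\|h\|_{P_Z}+C_0t^s$$
for some $C_0\geq1$ depending only on $(s,L,K,\nu_l,\nu_u)$.

Choose $t=2C_0\delta=2C_0\sqrt d/m$. If $t\leq1/2$, the last display and the triangle inequality give $\|h\|_{P_Z}\leq2\|\bar h\|_{P_Z}+2C_0t^s$. If $t>1/2$, then simply $\|h\|_{P_Z}\leq\sqrt2\leq\sqrt2(2t)^s$.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete. The remaining subsections prove the complementary results.

\subsubsection{Proof of Remark \ref{rem:data}}\label{app:data}

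Equation \eqref{eq:cond} does not use Assumption \ref{ass}, since bins of probability zero are almost surely empty. On $\cP_0$ we have $S=0$, so Chebyshev's inequality, applied given $\cG$, shows that $P(W>\sqrt{8R/\alpha})\leq\alpha$.

For the power, let $\alpha':=\alpha\beta/(2\kappa)$. By \eqref{eq:ER} and Markov's inequality, $8R/\alpha<2K^2\sigma^2/\alpha'$ with probability at least $1-\beta/2$. On this event, the test rejects whenever $\xi_{m_*,n}(\alpha')$ does. It remains to apply part 2 of Theorem \ref{thm:main} with $(\alpha',\beta/2)$ in place of $(\alpha,\beta)$. \qed

\subsubsection{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

Part 1 follows from \eqref{eq:level} and a union bound. For part 2, note that $1<\tilde n^{2/(4s+d)}\leq2^J$. Hence some $m=2^j$ with $1\leq j\leq J$ satisfies $m/2<\tilde n^{2/(4s+d)}\leq m$. Since $J$ is at most a constant multiple of $\log n$,
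$$m^{-s}+\Big(\frac{Jm^d}{\alpha n^2}\Big)^{1/4}\leq C\,\tilde n^{-2s/(4s+d)}$$
for some $C$ depending only on $(K,\alpha)$. Now apply \eqref{eq:p} and \eqref{eq:power}, with $\alpha/J$ in place of $\alpha$. \qed

\subsubsection{Proof of Proposition \ref{prop:fail}}\label{app:fail}

\paragraph{Overview of the proof.}
We place half of the predictions in a small ball. Given $\cG$, the statistic is then approximately normal, with a standard deviation much larger than the critical value.

\begin{proof}
Let $D\subseteq\Delta$ be a ball around the barycenter with $\nu(D)=1/(2A)$, where $A$ is so large that all $K$ coordinates are at most $3/4$ on $D$. Let $P$ be the calibrated law for which $Z$ has density $1/2+A\,I(z\in D)$. Take $m=m_*$. Since $0<s<d/4$, we have $n/M\to0$ and $n^2/M\to\infty$. In particular, $\sigma^2=n^2/M$ for large $n$.

Given $\cG$, the statistic $W$ is the sum of the independent centered variables $W_i:=N_i^{-1}\sum_{a\neq b\in\cI_i}U_a^\top U_b$ over the bins with $N_i\geq2$. There are at most $2R$ such bins. Since $|W_i|\leq N_i^{-1}\|\sum_{a\in\cI_i}U_a\|^2+2$, Hoeffding's inequality gives $\E[|W_i|^3\mid\cG]\leq C$, where $C$ depends only on $K$. Let $v:=\V(W\mid\cG)$, and let $\Phi$ be the standard normal distribution function. When $v>0$, the Berry--Esseen theorem for independent summands gives
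\begin{equation}\label{eq:be}
P(W\geq u\mid\cG)\geq1-\Phi(u/\sqrt v)-C'Rv^{-3/2}\qquad\text{for all }u\in\R,
\end{equation}
with $C'$ depending only on $K$.

To bound $v$ from below, let $Q$ be the number of bins $B_i\subseteq D$ with $N_i\geq2$. For such a bin, the covariance matrix $\Sigma_i$ of $Y-Z$ given $Z\in B_i$ has trace $\E[1-\|Z\|^2\mid Z\in B_i]\geq1/4$, where the norm is taken in $\R^K$. Therefore
$$\V(W_i\mid\cG)=2(1-1/N_i)\tr(\Sigma_i^2)\geq(\tr\Sigma_i)^2/K\geq1/(16K),$$
and $v\geq Q/(16K)$. There are $(1+o(1))M/(2A)$ bins inside $D$, each of probability $(A+1/2)/M$. Hence $\E Q=(1+o(1))(A+1/2)^2\sigma^2/(4A)$, which tends to infinity. Deleting an observation changes $Q$ only if it is one of exactly two observations in a bin inside $D$. The Efron--Stein inequality therefore gives $\V Q\leq2\E Q$. Consequently, with probability tending to one, $Q\geq A\sigma^2/4$ and $v\geq A\sigma^2/(64K)$.

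Integrate \eqref{eq:be} over this event with $u=\sqrt2K\sigma/\sqrt\alpha$. By \eqref{eq:ER}, the error term contributes $O(1/\sigma)$. We conclude that
$$\liminf_{n\to\infty}P(\xi_{m_*,n}(\alpha)=1)\geq1-\Phi\left(\sqrt{128K^3/(\alpha A)}\right).$$
The right side tends to $1/2>\alpha$ as $A\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Overview of the proof.}
We perturb $P_0$ by disjoint bumps with random signs, and bound the second moment of the averaged likelihood ratio.

\begin{proof}
Let $m:=\lceil n^{2/(4s+d)}\rceil$ and $M:=m^d$. Fix a nonzero smooth function $\zeta:\R^d\to[0,1]$ with compact support in $(0,1)^d$. The $M$ functions $\zeta_j(x):=\zeta(2Kmx-j)$, for $j\in\{m,\dots,2m-1\}^d$, have disjoint supports in $[1/(2K),1/K]^d$. On this cube, all $K$ coordinates of a point of $\Delta$ are at least $1/(2K)$. For $0<\rho\leq1/(2K)$ and signs $\eta_j\in\{\pm1\}$, put $g_\eta:=\rho m^{-s}\sum_j\eta_j\zeta_j$. There is then a law $P_\eta$ with $P_Z=\nu$ and $h=g_\eta\,(e_1-e_2)$.

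The derivatives of $g_\eta$ of order $k\leq r+1$ are bounded by $C\rho m^{k-s}$, with $C$ depending only on $(s,K)$. After enlarging $C$, every derivative of order $r$ satisfies
$$|\partial^\gamma g_\eta(x)-\partial^\gamma g_\eta(y)|\leq C\rho m^{r-s}\left(1\wedge m\|x-y\|\right)\leq C\rho\|x-y\|^{s-r}.$$
Thus $g_\eta$ is $(s,L)$-H\"older for small $\rho$. By a change of variables, the $\ece{p}$ of $P_\eta$ equals $c'\rho m^{-s}$, where $c'>0$ depends only on $(p,K)$. This is at least $c_{\mathrm{lower}}n^{-2s/(4s+d)}$ with $c_{\mathrm{lower}}:=2^{-s}c'\rho$.

For a single observation, summing over the labels gives
$$\E_{P_0}\left[\frac{dP_\eta}{dP_0}\frac{dP_{\eta'}}{dP_0}\right]=1+\int g_\eta g_{\eta'}\left(\frac1{z_1}+\frac1{z_2}\right)d\nu=1+\sum_j\eta_j\eta'_jw_j,
\qquad0\leq w_j\leq\frac{4K\rho^2m^{-2s}}M.$$
Let $\Lambda$ be the likelihood ratio of the sample, averaged over uniformly random signs. Using $1+x\leq e^x$, $\cosh x\leq e^{x^2/2}$, and $m^{4s+d}\geq n^2$, we find
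$$\E_{P_0}\Lambda^2=\E_{\eta,\eta'}\Big(1+\sum_j\eta_j\eta_j'w_j\Big)^n\leq\prod_j\cosh(nw_j)\leq e^{8K^2\rho^4}.$$
By the Cauchy--Schwarz inequality, the average power of $\xi$ is $\E_{P_0}[\xi\Lambda]\leq\alpha+(e^{8K^2\rho^4}-1)^{1/2}$. For small $\rho$, this is less than $1-\beta$, so the same holds for the power at some $P_\eta$.
\end{proof}

\end{document}
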